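# Greedy Cosine Approximation without Integral Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short deterministic proof of the approximation theorem of Oglic and Gärtner: every function in a shift-invariant reproducing kernel Hilbert space lies within $\mathcal{O}(1/\sqrt{n})$ of a convex combination of $n$ cosine features. Earlier proofs first write the target, or an approximation of it, as a mixture of cosines and then sparsify the mixture. Our proof needs no mixture. It applies the Cauchy–Schwarz inequality once, expands one square, and yields equal weights and an explicit constant. We also determine when the frequencies can be confined to a fixed ball.

## 1 Introduction

A greedy method for constructing features is useful only if a small number of its features can describe a large class of targets. Oglic and Gärtner [10, Theorem 1] state such a guarantee for cosine features. It says that convex combinations of $n$ of them approximate, at rate $\mathcal{O}(1/\sqrt{n})$, any bounded function from the reproducing kernel Hilbert space of a continuous shift-invariant kernel. We regard this as the main theorem of that paper, whose convergence theorem is quoted from Donahue et al. [6] and whose generalization theorem specializes a known bound.

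The shortest earlier proof known to us has two stages [1, 2]. The kernel space is first identified with a space of integrals of cosines, and the integral representing the target is then replaced by a finite sum. We show that the first stage can be dropped. A greedy step only needs one cosine that correlates with the current residual at least as well as the target does. Such a cosine can be read off the Fourier transform of the *residual*, which is an explicit integral. The spectrum of the *target*, whose existence requires an argument, is never used.

Section 2 states the results and Section 3 compares the argument with earlier ones. The proofs are in Appendix B.

## 2 Greedy cosine approximation

This section begins with the setting and the idea of the proof. We then state the theorem, examine the role of the frequency bound, and summarize the construction as an algorithm.

### 2.1 Overview

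Let $X \subset \mathbb{R}^d$ be compact and let $k$ be a real, continuous, shift-invariant, positive definite kernel on $X$ with spectral measure $\mu$. That is, $\mu$ is a finite positive Borel measure on $\mathbb{R}^d$ and

$$k(x,y) = \int e^{i\langle w, x-y\rangle}\, d\mu(w). \tag{1}$$

We write $\kappa = \mu(\mathbb{R}^d) = k(x,x)$ and exclude the trivial case $\kappa = 0$. The reproducing kernel Hilbert space $\mathcal{H}_k$ has inner product $\langle\cdot,\cdot\rangle_k$. For a Borel probability measure $\rho$ on $X$, the real space $\mathcal{L}^2_\rho(X)$ has inner product $\langle\cdot,\cdot\rangle_\rho$. For $u \in \mathcal{L}^2_\rho(X)$ we set

$$\hat u(w) = \int u(x)\, e^{i\langle w,x\rangle}\, d\rho(x).$$

The proof rests on one observation. For $f \in \mathcal{H}_k$, the correlation $\langle u,f\rangle_\rho$ is at most $\sqrt{\kappa}\,\|f\|_k$ times the root mean square of $|\hat u|$ under $\mu/\kappa$. At some frequency $w$, the value $|\hat u(w)|$ is at least this mean, and it is itself the correlation of $u$ with a cosine. Hence, subtracting a suitable cosine from $u$ is almost as good as subtracting $f$.

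### 2.2 Cosine features

For $r \ge 0$ and $0 < s \le \infty$, let

$$\mathcal{F}_{\cos}(r,s) = \left\{ a\cos(\langle w,\cdot\rangle + b) \;\middle|\; w\in\mathbb{R}^d,\ |a|\le r,\ \|w\|_2\le s,\ |b|\le\pi \right\}.$$

These are the features of [10] with phase bound $\pi$. The theorem there does not specify $r$ and $s$. Its proof lets the amplitudes depend on the target and draws the frequencies from $\mu$ without truncation. We make these choices explicit, and Section 2.3 shows that they cannot be avoided.

**Theorem 1.** *Let $f\in\mathcal{H}_k$ and $r = \sqrt{\kappa}\,\|f\|_k$. For every Borel probability measure $\rho$ on $X$ there are $g_1,g_2,\ldots \in \mathcal{F}_{\cos}(r,\infty)$, with frequencies in the support of $\mu$, such that for all $n\ge1$*

$$\Big\| f - \frac1n\sum_{j=1}^n g_j \Big\|_\rho^2 \le \frac{r^2-\|f\|_\rho^2}{n}.$$

In particular, the error is at most $r/\sqrt{n}$, whatever the dimension and the measure $\rho$. A single sequence of features serves all $n$.

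### 2.3 Frequency bound

The amplitude in Theorem 1 cannot be reduced in general. For $f = k(x_0,\cdot)$ we have $r = \kappa = f(x_0)$, so smaller amplitudes fail when $\rho$ is the point mass at $x_0$.

As for the frequencies, if $\mu$ is supported in the ball $\|w\|_2\le s$, then Theorem 1 uses only features from $\mathcal{F}_{\cos}(r,s)$. For other kernels, the same proof gives the cost of imposing this bound. Let $\tau(s) = \mu(\{w : \|w\|_2>s\})/\kappa$.

**Proposition 2.** *Let $f$, $r$, and $\rho$ be as in Theorem 1 and let $0<s<\infty$. There are $g_1,g_2,\ldots\in\mathcal{F}_{\cos}(r,s)$ such that for all $n \ge 1$*

$$\Big\| f - \frac1n\sum_{j=1}^n g_j \Big\|_\rho \le \frac{r}{\sqrt n} + r\sqrt{\tau(s)}.$$

Any $s_n$ with $\tau(s_n)\le 1/n$ therefore gives error at most $2r/\sqrt n$, and this choice depends only on $\mu$ and $n$. The next result shows that the dependence on $n$ is necessary.

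**Proposition 3.** *Let $X$ contain an open ball $B$ with center $x_0$, let $\rho$ be uniform on $B$, and let $r,s<\infty$. If $k(x_0,\cdot)$ is a limit in $\mathcal{L}^2_\rho(X)$ of convex combinations of elements of $\mathcal{F}_{\cos}(r,s)$, then $\tau(s)=0$.*

Thus, on a set with nonempty interior, the theorem holds with a fixed finite $s$ exactly when $\mu$ is supported in the ball of radius $s$. For the Gaussian kernel, for example, it is false with any fixed finite $s$. Neither proposition is needed to prove Theorem 1.

### 2.4 Algorithm

Algorithm 1 records the construction behind Theorem 1. The proof shows that a frequency as in line 3 always exists. We make no claim about the cost of finding it.

---

**Algorithm 1** COSINEAVERAGE

**Input:** target $f$, measures $\rho$ and $\mu$, amplitude $r=\sqrt\kappa\,\|f\|_k$, number of features $n$

1: **for** $j=1,\ldots,n$ **do**
2: $\quad u \leftarrow jf - (g_1+\cdots+g_{j-1})$
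3: $\quad$ choose $w\in\operatorname{supp}\mu$ with $\kappa\,|\hat u(w)|^2 \ge \int|\hat u|^2\,d\mu$
4: $\quad$ choose $b\in[-\pi,\pi]$ with $e^{ib}\hat u(w)=|\hat u(w)|$ and set $g_j \leftarrow r\cos(\langle w,\cdot\rangle+b)$
5: **end for**
6: **return** $(g_1+\cdots+g_n)/n$

---

## 3 Discussion

The rate in Theorem 1 is known, and its constant can also be obtained by classical methods. Our contribution is the proof, which we now compare with its predecessors.

**The original proof.** Oglic and Gärtner [10] approximate $f$ by a finite sum $g=\sum_i\alpha_i k(x_i,\cdot)$, write $g$ as an expectation of cosines, and sample. Their amplitudes and error constant are bounded through $\sum_i|\alpha_i|$. To obtain a rate for $f$, the function $g$ has to vary with $n$, and the growth of this sum is not controlled there. Our argument treats $f$ directly, so this issue does not arise.

**Simplicity.** The shortest complete route we know is the one described by Bach [1, Sections 2.2 and 2.4; 2, Section 2.3]. It builds on the work of Maurey [11], Barron [3], and Rahimi and Recht [12], and for the present statement it has three steps.

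1. Prove that $\mathcal{H}_k$ consists of integrals of cosines against square integrable densities, and that the norm of a function is the least norm of such a density. This is done by inverting an integral operator on the orthogonal complement of its null space and identifying its range with $\mathcal{H}_k$.
2. To obtain bounded amplitudes, bound the $L^1$ norm of the density by its $L^2$ norm and normalize its modulus to a probability measure.
3. Sample independently from that measure, compute the expected squared error, and select a good outcome.

The conditional gradient method can replace the third step [2, Section 2.5], but it still relies on the first to place $f$ in the closed convex hull of the features. Our proof has no representation theorem, change of measure, sampling, or passage to a limit, and it does not need to know beforehand that $f$ lies in that hull. Beyond the definitions, it uses only the Riesz and Fubini theorems and the Cauchy–Schwarz inequality.

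**Other approaches.** The individual ingredients are not ours.

- Controlling a residual by expanding its square goes back to Novikoff's analysis of the perceptron [9] and to the greedy approximation lemma of Jones [7]. The equal-weight update appears in Donahue et al. [6] and in Welling's herding [14].
- Identity (2) below is the Fourier formula for the norm of a kernel mean embedding, as in Sriperumbudur et al. [13].
- Bullins et al. [4] bound the same quadratic form by a Fourier peak and select features at such peaks. Their work is the closest to our selection step, although its goal is to maximize a classification margin.
- Testing a target against a dictionary through correlations is the viewpoint of Kůrková et al. [8]. Chen et al. [5] develop a general duality for feature spaces defined by integral representations.

We have not found in the literature the combination used here, in which the Fourier formula feeds the greedy recursion directly.

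## A Preliminaries

**Definition A.1.** *The space $\mathcal{H}_k$ is the Hilbert space of real functions on $X$ that contains every $k(x,\cdot)$ and satisfies $\varphi(x)=\langle\varphi,k(x,\cdot)\rangle_k$ for all $\varphi\in\mathcal{H}_k$ and $x\in X$.*

Since $\|k(x,\cdot)\|_k^2=\kappa$ and $\|k(x,\cdot)-k(y,\cdot)\|_k^2=2\kappa-2k(x,y)$, every $\varphi\in\mathcal{H}_k$ is continuous and bounded by $\sqrt\kappa\,\|\varphi\|_k$. In particular, $\varphi\mapsto\langle u,\varphi\rangle_\rho$ is a bounded linear functional on $\mathcal{H}_k$ for each $u\in\mathcal{L}^2_\rho(X)$.

## B Proofs

**Theorem 1.** *Let $f\in\mathcal{H}_k$ and $r = \sqrt{\kappa}\,\|f\|_k$. For every Borel probability measure $\rho$ on $X$ there are $g_1,g_2,\ldots \in \mathcal{F}_{\cos}(r,\infty)$, with frequencies in the support of $\mu$, such that for all $n\ge1$*

$$\Big\| f - \frac1n\sum_{j=1}^n g_j \Big\|_\rho^2 \le \frac{r^2-\|f\|_\rho^2}{n}.$$

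*Proof.* Given $u\in\mathcal{L}^2_\rho(X)$, let $h\in\mathcal{H}_k$ represent the functional $\langle u,\cdot\rangle_\rho$, so that $h(x)=\langle u,k(x,\cdot)\rangle_\rho$. By (1) and Fubini's theorem, which applies because $u$ is integrable and $\mu$ is finite,

$$\|h\|_k^2=\langle u,h\rangle_\rho=\iint u(x)u(y)k(x,y)\,d\rho(x)\,d\rho(y)=\int|\hat u|^2\,d\mu. \tag{2}$$

As $\mu$ has mass $\kappa$, some $w\in\operatorname{supp}\mu$ satisfies $\sqrt\kappa\,|\hat u(w)|\ge\|h\|_k$. Choose $b\in[-\pi,\pi]$ with $e^{ib}\hat u(w)=|\hat u(w)|$ and put $g=r\cos(\langle w,\cdot\rangle+b)$. Then

$$\langle u,g\rangle_\rho=r\,|\hat u(w)|\ge\|h\|_k\|f\|_k\ge\langle h,f\rangle_k=\langle u,f\rangle_\rho. \tag{3}$$

Now set $e_0=0$. For $n\ge1$, let $g_n$ be the feature just constructed for $u=e_{n-1}+f$, and set $e_n=u-g_n$. Then $e_n=nf-\sum_{j\le n}g_j$ and

$$\|e_n\|_\rho^2-\|e_{n-1}\|_\rho^2=\|u-g_n\|_\rho^2-\|u-f\|_\rho^2=\|g_n\|_\rho^2-\|f\|_\rho^2+2\langle u,f-g_n\rangle_\rho. \tag{4}$$

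By (3), this is at most $r^2-\|f\|_\rho^2$. Summing gives $\|e_n\|_\rho^2\le n(r^2-\|f\|_\rho^2)$, and we divide by $n^2$. $\square$

**Proposition 2.** *Let $f$, $r$, and $\rho$ be as in Theorem 1 and let $0<s<\infty$. There are $g_1,g_2,\ldots\in\mathcal{F}_{\cos}(r,s)$ such that for all $n \ge 1$*

$$\Big\| f - \frac1n\sum_{j=1}^n g_j \Big\|_\rho \le \frac{r}{\sqrt n} + r\sqrt{\tau(s)}.$$

*Proof.* Repeat the construction, now taking $w$ to maximize the continuous function $|\hat u|$ on the ball $\|w\|_2\le s$. Since $|\hat u|\le\|u\|_\rho$ everywhere, (2) gives

$$\|h\|_k^2\le\kappa\left(|\hat u(w)|^2+\tau(s)\|u\|_\rho^2\right).$$

With $\delta=r\sqrt{\tau(s)}$, inequality (3) is therefore replaced by

$$\langle u,f\rangle_\rho\le\|h\|_k\|f\|_k\le\langle u,g\rangle_\rho+\delta\|u\|_\rho.$$

Substituting this in (4) and using $2\delta\|f\|_\rho-\|f\|_\rho^2\le\delta^2$, we obtain

$$\|e_n\|_\rho^2\le\|e_{n-1}\|_\rho^2+r^2-\|f\|_\rho^2+2\delta\left(\|e_{n-1}\|_\rho+\|f\|_\rho\right)\le\left(\|e_{n-1}\|_\rho+\delta\right)^2+r^2.$$

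Because $(r\sqrt{n-1}+n\delta)^2+r^2\le(r\sqrt n+n\delta)^2$, induction yields $\|e_n\|_\rho\le r\sqrt n+n\delta$. Division by $n$ completes the proof. $\square$

**Proposition 3.** *Let $X$ contain an open ball $B$ with center $x_0$, let $\rho$ be uniform on $B$, and let $r,s<\infty$. If $k(x_0,\cdot)$ is a limit in $\mathcal{L}^2_\rho(X)$ of convex combinations of elements of $\mathcal{F}_{\cos}(r,s)$, then $\tau(s)=0$.*

*Proof.* Let $f=k(x_0,\cdot)=\int\cos\langle w,\cdot-x_0\rangle\,d\mu(w)$, and let $f_n\to f$ be such convex combinations. The functions $f_n$ are $rs$-Lipschitz and $f$ is continuous. So if $|f_n(x)-f(x)|\ge\eta>0$ at some $x\in B$ along a subsequence, then $|f_n-f|\ge\eta/2$ on a fixed neighborhood of $x$ along that subsequence. This contradicts convergence in $\mathcal{L}^2_\rho(X)$, and hence $f_n\to f$ pointwise on $B$.

Fix a unit vector $v$ and an integer $m\ge1$, and let

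$$\Delta\varphi(x)=2\varphi(x)-\varphi(x+\epsilon v)-\varphi(x-\epsilon v).$$

This operator multiplies a cosine of frequency $w$ by $2-2\cos(\epsilon\langle w,v\rangle)$, a number in $[0,\epsilon^2\|w\|_2^2]$. For small $\epsilon>0$, the value $\Delta^m\varphi(x_0)$ involves only finitely many points, all in $B$. Therefore

$$\int\big(2-2\cos(\epsilon\langle w,v\rangle)\big)^m d\mu(w)=\Delta^m f(x_0)=\lim_{n\to\infty}\Delta^m f_n(x_0)\le r(\epsilon s)^{2m}.$$

Divide by $\epsilon^{2m}$ and let $\epsilon\to0$. Fatou's lemma gives $\int\langle w,v\rangle^{2m}d\mu(w)\le rs^{2m}$. For every $s'>s$ it follows that

$$\mu(\{w:|\langle w,v\rangle|\ge s'\})\le r(s/s')^{2m}\longrightarrow0\qquad(m\to\infty).$$

Thus $|\langle w,v\rangle|\le s$ for $\mu$-almost every $w$. Letting $v$ range over a countable dense set of unit vectors gives $\tau(s)=0$. $\square$
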